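# Trading Tested Combinations for Smoothness in Combinatorial Experiments: Sharp Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

Ye et al. (2025) obtain asymptotically normal estimates of the effects of untested combinations of $m$ treatments. Their theorem needs a first-stage error of $o(n^{-1/4})$, which they verify when the parameter functions have smoothness $p>d$ in $d$ covariates. We show that the smoothness required depends on which combinations are tested, and we determine this dependence. We take $m$ fixed, outcomes bounded, the link analytic, correctly specified and identified, and the assignment probabilities known and bounded away from zero. The covariate distribution is arbitrary. A design and a target that needs nonlinear extrapolation determine an integer $k\ge2$. On compact parameter sets that have nonempty interior and avoid a closed null set, uniformly root-$n$ normal estimation is possible if and only if $p>d/(2k)$, and the minimax rate is $n^{-1/2}+(n\log n)^{-kp/d}$. For the generalized sigmoid link with $r\ge1$, $m\ge r(r+2)$ and $d/(2r+2)<p\le d/(2r)$, such inference on all $2^m$ effects requires $\sum_{a=0}^r(r+1-a)\binom ma$ tested combinations, control included. Exactly this many suffice off a closed null set of parameter values.

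*Key words:* Combinatorial Experiments, Higher-Order Orthogonality, Experimental Design, Minimax Rates

## 1. Introduction

A platform that runs $m$ A/B tests side by side faces $2^m$ possible launch decisions and can afford to try few of them. Ye et al. (2025) fill in the others with the model
$$\mathbb E[Y\mid X=x,T=t]=G(\theta^*(x),t),\tag{1}$$
where the link $G$ is known and $\theta^*$ is an unknown function of $d$ user covariates. Their preferred link, Generalized Sigmoid Form II, is
$$G(\theta,t)=\theta_{m+1}\,\sigma(\theta_0+\theta_1t_1+\dots+\theta_mt_m),\qquad\sigma(u)=(1+e^{-u})^{-1}.\tag{2}$$
It is identified from $m+2$ tested combinations.

Their central inference result, Theorem 2, gives root-$n$ normal estimates of every average treatment effect (ATE) and identifies the best combination. It assumes that $\theta^*$ is learned at rate $o(n^{-1/4})$, which they verify for smoothness $p>d$. No learner has this rate uniformly when $p\le d/2$ (Stone 1982).

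The platform cannot choose the smoothness of user behavior, but it does choose the experiment. We therefore ask: *At a given smoothness, how many combinations must be tested to obtain root-$n$ inference on all of them?* We make three contributions.

**Inference at lower smoothness.** We attach an order $k$ to a design and a target effect. When the assignment probabilities are known and bounded away from zero, Theorem 1 gives both conclusions of Ye et al.'s theorem under $p>d/(2k)$, for any covariate distribution. Every identified design allows $k=2$, and richer designs allow larger $k$.

**Exact limits for each design.** Theorem 2 shows that, away from a null set of parameter values, this threshold is sharp. It also gives the minimax rate below the threshold, including the logarithmic factor.

**The number of combinations needed.** For link (2) and $m\ge r(r+2)$, Theorem 3 finds the size of the smallest design that gives order $r+1$ to all effects at generic parameter values. The count $m+2$ is the case $r=1$. If $r(r+2)$ designated treatments and the scale $\theta_{m+1}$ have nonzero coefficients, an explicit design with $O(m^r)$ combinations works. Under this condition, polynomially many combinations suffice at every fixed $p>0$.

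Our results are asymptotic in $n$, with constants that depend on $m$ and $d$. We retain model (1), but our estimators use local interpolation in place of neural networks.

Section 2 discusses related work. Section 3 develops the estimator and its guarantees, Section 4 treats design, and Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

**Orthogonal scores.** Ye et al. (2025) build on Chernozhukov et al. (2018) and Farrell et al. (2020). Mackey et al. (2018) showed that higher-order orthogonality weakens the $n^{-1/4}$ requirement, and Bonhomme et al. (2024) construct such scores in likelihood models. Recent higher-order corrections include Chernozhukov and Shi (2026) and the preprint arXiv:2612.28523. Our score is higher-order orthogonal, with the additional tested combinations supplying the orthogonality. Plugging a rate-optimal learner into it would call for $p>d/(2k-2)$. Reaching $d/(2k)$ takes a second correction.

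**Functional estimation at low smoothness.** The threshold $d/4$, our case $k=2$, is classical for quadratic functionals (Bickel and Ritov 1988, Robins et al. 2008). Newey and Robins (2018) and McClean et al. (2024) reach it with independent undersmoothed fits. Taylor expansion with independent copies appears in Koltchinskii and Li (2023). Aronow and Lopatto (2026) and Dobriban et al. (2026) estimate a constant variance by local polynomial contrasts under a rough covariate density. To our knowledge, the dependence of the threshold on the tested combinations, and the resulting count, are new.

**Effective sample size $n\log n$.** Our logarithmic lower bound uses the moment matching of Wu and Yang (2016, 2019). Zeng et al. (2024) apply that method to discrete confounders, and Tan and Syrgkanis (2026) report a matching upper bound there. Our upper bound extrapolates in the sample size with signed weights, an idea used for species counts by Orlitsky et al. (2016). We combine it with barycentric spanners (Awerbuch and Kleinberg 2008) and empirical interpolation (Barrault et al. 2004) to control the $k$th power of the local bias.

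## 3. A Design-Dependent Inference Framework

### 3.1. The Setup

Let $\mathcal S\subseteq\{0,1\}^m$ be the set of tested combinations, which we call the *design*. It always contains the control $0$. Let $G(\cdot,t)$ be infinitely differentiable on $\mathbb R^q$, and write $g(\theta)=(G(\theta,s))_{s\in\mathcal S}$. For a target $t$, put
$$H(\theta)=G(\theta,t)-G(\theta,0),\qquad\mu=\mu(t)=\mathbb E\,H(\theta^*(X)).$$
Fix a nonempty compact set $\Theta\subset\mathbb R^q$ and a constant $B$ larger than twice every $|\theta_i|$ and $|G(\theta,s)|$ on $\Theta$.

**Assumption 1 (Sampling).** *We observe $n$ i.i.d. copies of $Z=(Y,X,T)$ satisfying (1), with $|Y|\le B$, $X\in[0,1]^d$ and $T\in\mathcal S$. The probabilities $\nu(s\mid x)=\mathbb P(T=s\mid X=x)$, $s\in\mathcal S$, are known and at least $\kappa>0$. The function $\theta^*$ maps into $\Theta$, and each component has $p$-Hölder norm at most $B$.*

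The Hölder norm bounds the derivatives up to order $\lceil p\rceil-1$ and the $(p+1-\lceil p\rceil)$-Hölder constants of the highest ones. Let $\mathcal P_p$ be the class of laws allowed by Assumption 1. It places no condition on the law of $X$.

**Assumption 2 (Identification).** *On $\Theta$, the map $g$ is injective and its Jacobian has rank $q$.*

This is the pointwise form of the identification and invertibility conditions of Ye et al. Unlike them, we require the same tested set for all $x$.

We call $\hat\mu$ *root-$n$ normal on $\mathcal P_p$* if the bounded-Lipschitz distance between the law of $\sqrt n(\hat\mu-\mu)$ and $\mathcal N(0,\sigma_{n,P}^2)$ tends to zero uniformly in $P\in\mathcal P_p$, for some uniformly bounded $\sigma_{n,P}$. Constants in $\lesssim$ and $O(\cdot)$ never depend on $n$ or $P$.

### 3.2. The Order of a Design

**Definition 1.** *Weights of order $k$* are a smooth map $w:\mathbb R^q\to\mathbb R^{\mathcal S}$ with the following property. For each $\vartheta$ in a neighborhood of $\Theta$, all derivatives of $\theta\mapsto H(\theta)-w(\vartheta)'g(\theta)$ of orders $1,\dots,k-1$ vanish at $\vartheta$.

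An *obstruction of order $k$* at $\theta^\circ$ is a functional $\mathcal Lf=\sum_{1\le|\alpha|\le k}c_\alpha\partial^\alpha f(\theta^\circ)$ with $\mathcal Lg=0$ and $\mathcal LH=1$.

Weights say that the tested responses reproduce the target through degree $k-1$. An obstruction says that they fail to do so through degree $k$. For analytic links, the two notions meet.

**Proposition 1 (Order of a Design).** *Suppose that $G$ is real analytic, Assumption 2 holds, and $H$ is not a linear combination of $1$ and the components of $g$. There are an integer $k\ge2$ and an open set $\Omega$ of full measure such that an obstruction of order $k$ exists at every point of $\Omega$, and weights of order $k$ exist whenever $\Theta\subset\Omega$. For link (2), the condition on $H$ holds for every untested $t$.*

Given weights, define the score
$$\psi(Z;\vartheta)=H(\vartheta)+\frac{w_T(\vartheta)}{\nu(T\mid X)}\{Y-G(\vartheta,T)\},\qquad\psi^*=\psi(Z;\theta^*(X)).\tag{3}$$
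Weights of order 2 always exist under Assumption 2. If $\nu$ does not depend on $x$, one choice is $w_s=\nu(s)G_\theta(\cdot,s)'I^{-1}H_\theta$, where $I=\sum_s\nu(s)G_\theta(\cdot,s)G_\theta(\cdot,s)'$. Then (3) is the score of Ye et al. Weights of higher order may have larger variance.

### 3.3. Training Stage

Put $V=(Y\mathbf 1\{T=s\}/\nu(s\mid X))_{s\in\mathcal S}$, so that $\mathbb E[V\mid X=x]=y(x):=g(\theta^*(x))$. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $\lfloor d/k\rfloor$. For a positive integer $\lambda$, set
$$p_1=\min\{1,p,d/(2k)\},\qquad J=k+\lceil4d/p_1\rceil,\qquad b=JD\lambda.$$

**Pilot.** Reserve $n_1=\lceil n^{7/8}\rceil$ observations, and divide $[0,1]^d$ into $\lceil n^{1/(4d)}\rceil^d$ equal cubes. Let $\tilde y(x)$ be the average of $V$ over the reserved observations in the cube containing $x$, or zero if there are none.

**Matching.** The other observations are the *evaluation units*. All are initially active. Fix a surjection $[0,1]\to[0,1]^d$ that is Hölder with exponent $1/d$ (Milne 1980), and give each $X_i$ a preimage. Repeat the following round until no unit is active.

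1. Sort the active units by preimage and cut them into consecutive groups of $2b$. Discard the fewer than $2b$ units left over.
2. In each group, pick $J\lambda$ disjoint sets of $D$ units in succession. Each set contains a basis of maximal volume among the vectors $\phi(X_j)$ not picked earlier. The picked units are *helpers*, and the other $b$ units are *served*.
3. By Cramer's rule, each served unit $i$ satisfies $\phi(X_i)=\sum_jc_{ij}\phi(X_j)$ over each picked set, with $|c_{ij}|\le1$. Arrange the sets in $J$ batches of $\lambda$, and put $z_{il}=\lambda^{-1}\sum_{j\in\text{batch }l}c_{ij}V_j$.
4. Keep only the helpers active.

### 3.4. Estimation and Inference Stage

By Assumption 2 and compactness, $g$ embeds a neighborhood of $\Theta$. Extending its inverse with a cutoff gives a smooth $\Pi:\mathbb R^{\mathcal S}\to\mathbb R^q$ with $\Pi(g(\theta))=\theta$ on $\Theta$. Let $\Psi_Z(z)=\psi(Z;\Pi(z))$. For smooth $F$, define
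$$\mathcal BF(z_0;z_1,\dots,z_J)=\sum_{j=0}^J\frac1{j!\binom Jj}\sum_{\substack{A\subseteq\{1,\dots,J\}\\|A|=j}}\nabla^jF(z_0)\big[(z_l-z_0)_{l\in A}\big].\tag{4}$$
This is the polar form of the degree-$J$ Taylor polynomial at $z_0$. It is the unique symmetric function of $z_1,\dots,z_J$ that is affine in each argument and equals that polynomial on the diagonal (Ramshaw 1989).

**Algorithm 1.**

1. Compute the pilot and the matching with $\lambda=\lceil\log^2n\rceil$.
2. Set $\hat\psi_i=\mathcal B\Psi_{Z_i}(\tilde y(X_i);z_{i1},\dots,z_{iJ})$ for served units and $\hat\psi_i=0$ for discarded units.
3. Return the sample mean $\hat\mu$ and sample variance $\hat\sigma^2$ of these scores.

For $p>d/(2k)$, the algorithm does not depend on $p$.

**Theorem 1 (Asymptotic Normality).** *Suppose that Assumptions 1 and 2 hold, weights of order $k\ge2$ exist, and $p>d/(2k)$.*

*(a) We have*
$$\sup_{P\in\mathcal P_p}n\,\mathbb E\Big(\hat\mu-\frac1n\sum_{i=1}^n\psi_i^*\Big)^2\to0.$$
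*Thus $\hat\mu$ is root-$n$ normal on $\mathcal P_p$. For each $P$ with $\operatorname{Var}\psi^*>0$, we have $\sqrt n(\hat\mu-\mu)/\hat\sigma\to_d\mathcal N(0,1)$.*

*(b) Suppose that every target has such weights and that $\mu(\cdot)$ has a unique maximizer $t^*$. Then $\hat t=\arg\max_t\hat\mu(t)$ equals $t^*$ with probability tending to one. For $t\ne t^*$, the estimator $\hat\mu(\hat t)-\hat\mu(t)$ of $\mu(t^*)-\mu(t)$ has the same studentized limit, using differences of scores, provided that the difference of the two $\psi^*$ has positive variance.*

**Theorem 2 (Minimax Rate and Sharpness).** *Let $R_n=\inf_{\hat\mu}\sup_{P\in\mathcal P_p}\{\mathbb E(\hat\mu-\mu)^2\}^{1/2}$, and let $k\ge2$.*

*(a) If Assumption 2 holds and weights of order $k$ exist, then $R_n\lesssim n^{-1/2}+(n\log n)^{-kp/d}$.*

*(b) If an obstruction of order $k$ exists at an interior point of $\Theta$, then $R_n\gtrsim n^{-1/2}+(n\log n)^{-kp/d}$. If also $p\le d/(2k)$, no estimator is root-$n$ normal on $\mathcal P_p$. This part also holds for $k=1$.*

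In the setting of Proposition 1, both parts apply with the same $k$ whenever $\Theta\subset\Omega$ has nonempty interior.

## 4. How Many Combinations Must Be Tested

Define
$$N_r(m)=\sum_{a=0}^r(r+1-a)\binom ma,\qquad\mathcal S_r=\Big\{t:\sum_{i>r(r+2)}t_i\le r\Big\}.$$
For fixed $r$, we have $N_r(m)\sim m^r/r!$ and $|\mathcal S_r|=O(m^r)$.

**Theorem 3 (Smallest Designs).** *Consider link (2) under Assumption 1, with $r\ge1$ and $m\ge r(r+2)$.*

*(a) If $p>d/(2r+2)$ and $\theta_1\cdots\theta_{r(r+2)}\theta_{m+1}\ne0$ on $\Theta$, then Theorem 1 applies to every target under the design $\mathcal S_r$, with $k=r+1$.*

*(b) There are a design with exactly $N_r(m)$ combinations and a closed null set $E\subset\mathbb R^{m+2}$ such that the same conclusion holds whenever $p>d/(2r+2)$ and $\Theta\cap E=\emptyset$.*

*(c) If $p\le d/(2r)$ and $\Theta$ has nonempty interior, then every design with fewer than $N_r(m)$ combinations leaves some ATE without a root-$n$ normal estimator on $\mathcal P_p$.*

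Parts (b) and (c) give the following sizes. For comparison, the full factorial design with $m=20$ has 1,048,576 combinations.

| Smoothness | Smallest design at generic parameters | $m=20$ |
|---|---|---|
| $d/4<p\le d/2$ | $m+2$ | 22 |
| $d/6<p\le d/4$ | $\binom m2+2m+3$ | 233 |
| $d/8<p\le d/6$ | $\binom m3+2\binom m2+3m+4$ | 1,584 |

## 5. Conclusion

Combinations that are redundant for identification can be necessary for root-$n$ inference. Under the generalized sigmoid link and the conditions of Theorem 3, moving the smoothness threshold from $d/(2r)$ to $d/(2r+2)$ multiplies the size of the experiment by a factor of order $m$. Two questions remain open here: how the rates change when $m$ grows with $n$, and what happens on the exceptional set where the order of a design changes.

## Appendix A: Technical Details

Throughout, $n$ is sufficiently large and $\gamma=kp/d$.

### A.1. Proof of Proposition 1

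Form the matrix whose rows list the derivatives of orders $1,\dots,j$ of the components of $g$. Form a second matrix by adding the row of $H$.

At any fixed point, an analytic function whose derivatives all vanish is constant. The span of $g$ and $H$ is finite-dimensional. Hence, for large $j$, the two ranks at that point equal the dimensions of the corresponding spans modulo constants. These are the largest possible ranks, and they differ by one.

Let $k$ be the least $j$ for which the maximal ranks over $\mathbb R^q$ differ. Assumption 2 gives $k\ge2$. Let $\Omega$ be the set where both matrices have maximal rank for $j=k-1$ and $j=k$. It is open and has full measure, because minors are analytic.

On $\Omega$, the row of $H$ lies outside the span of the other rows for $j=k$, which gives an obstruction. It lies in their span for $j=k-1$. The Moore–Penrose solution for its coefficients is smooth, since the rank is constant. A cutoff outside a neighborhood of $\Theta$ gives the weights.

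For link (2), suppose that $c+\sum_tc_tG(\cdot,t)=0$. Setting $\theta_{m+1}=0$ gives $c=0$. Multiplying by $e^{-\theta_0}$ and letting $\theta_0\to-\infty$ gives $\sum_tc_t\exp(\sum_i\theta_it_i)=0$. Thus every $c_t$ vanishes. ∎

### A.2. Three Lemmas

Hölder classes are nested up to constants. For the upper bounds, we may therefore lower $p$ so that $\gamma\le2/3$. This does not change $p_1$. The function $y$ has bounded $p$-Hölder norm. The lemmas allow any evaluation sample of size between $n/5$ and $n$. Put $J'=J+2-k$.

**Lemma 1 (Bias of the Score).** *Let $\bar\Psi_x(z)=\mathbb E[\Psi_Z(z)\mid X=x]$. Then $\nabla\bar\Psi_x(y(x))=0$. For $z_0,\dots,z_J$ in a fixed ball,*
$$|\mathcal B\bar\Psi_x(z_0;z_1,\dots,z_J)-H(\theta^*(x))|\lesssim|z_0-y(x)|^{J'}+\max_{l\ge1}|z_l-y(x)|^k.$$

*Proof.* Write $\theta=\theta^*(x)$, $y=y(x)$ and $\vartheta=\Pi(z)$. Near $y$, Definition 1 gives
$$\bar\Psi_x(z)-H(\theta)=H(\vartheta)-H(\theta)+w(\vartheta)'\{g(\theta)-g(\vartheta)\}=O(|z-y|^k).$$
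So $\bar\Psi_x-H(\theta)$ and its derivatives below order $k$ vanish at $y$.

Let $F$ be the degree-$J$ Taylor polynomial of $\bar\Psi_x-H(\theta)$ at $z_0$. Then $\nabla^jF(y)=O(|z_0-y|^{J+1-j})$ for $j<k$, and the other derivatives are bounded. By uniqueness of the polar form, $\mathcal BF(z_0;\cdot)=\mathcal BF(y;\cdot)$. Formula (4) centered at $y$ now gives the bound. ∎

**Lemma 2 (Pilot).** *The average $\Gamma$ of $|\tilde y(X_i)-y(X_i)|^{J'}$ over the evaluation units satisfies $\mathbb E\Gamma^2\lesssim n^{-5/4}$.*

*Proof.* Let $x$ lie in a pilot cube $Q$ containing $N_Q$ pilot observations. Given $N_Q\ge1$, the centered average of $V$ has fourth moment $O(N_Q^{-2})$. The oscillation of $y$ on $Q$ is $O(n^{-p_1/(4d)})$.

All variables are bounded, $J'\ge2$ and $p_1J'\ge4d$. Hence
$$\big(\mathbb E|\tilde y(x)-y(x)|^{2J'}\big)^{1/2}\lesssim n^{-1}+\{\mathbb E(1+N_Q)^{-2}\}^{1/2}\lesssim e(x):=n^{-1}+\min\Big\{1,\frac1{n_1P(Q)}\Big\}.$$
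Summing over cubes gives $\mathbb Ee(X)\lesssim n^{-5/8}$. By Minkowski's inequality given the evaluation covariates,
$$\mathbb E\Gamma^2\lesssim(\mathbb Ee(X))^2+\mathbb Ee(X)/n.\qquad∎$$

**Lemma 3 (Matching).** *Let $h_i$ be the diameter of the group serving unit $i$, and let unit $j$ be a helper in $u_j$ groups.*

*(i) There are $O(\lambda\log n)$ discarded units, $u_j\le\log_2n$, and $\sum_ju_j^2\lesssim n$.*

*(ii) For fixed $0<a<d$, we have $n^{-1}\sum_ih_i^a\lesssim(\lambda/n)^{a/d}$.*

*(iii) Given the covariates, $Z_i,z_{i1},\dots,z_{iJ}$ are independent. Each $z_{il}$ is bounded, has variance $O(1/\lambda)$, and has mean within $O(h_i^p)$ of $y(X_i)$.*

*Proof.* At most $n2^{-v}$ units remain active after $v$ rounds, which proves (i).

In one round, the groups occupy intervals of $[0,1]$ with disjoint interiors. The $d$th powers of their diameters therefore sum to $O(1)$. Hölder's inequality gives
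$$\sum_ih_i^a\lesssim b\sum_{v\ge0}(n2^{-v}/b)^{1-a/d},$$
which proves (ii).

For (iii), the batches are disjoint and exclude $i$. Each $z_{il}$ uses $D\lambda$ weights of size at most $1/\lambda$. These weights reproduce the Taylor polynomial of $y$ at $X_i$. ∎

### A.3. Proof of Theorem 1

Condition on the pilot and the evaluation covariates. Let $\Delta=n^{-1}\sum_{i\text{ served}}(\hat\psi_i-\psi_i^*)$.

**Step 1 (Mean).** The score is affine in each $z_{il}$. Independence and Lemma 1 therefore bound the conditional mean of $\Delta$ by a constant times
$$\Gamma+n^{-1}\sum_ih_i^{kp}\lesssim\Gamma+(\lambda/n)^\gamma.\tag{5}$$
Since $\gamma>1/2$, its $L^2$ norm is $o(n^{-1/2})$.

**Step 2 (Local errors).** Put $\varepsilon_i=|\tilde y(X_i)-y(X_i)|+\sum_l|z_{il}-y(X_i)|$. Lemmas 2 and 3 and Jensen's inequality give, unconditionally,
$$n^{-1}\mathbb E\sum_{i\text{ served}}\varepsilon_i^2\lesssim1/\lambda.\tag{6}$$
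Formula (4) gives, uniformly in $Z_i$,
$$|\hat\psi_i-\psi_i^*|\lesssim\varepsilon_i,\qquad\partial_{z_{il}}\hat\psi_i=J^{-1}\nabla\Psi_{Z_i}(y(X_i))+O(\varepsilon_i).\tag{7}$$
The leading gradients are bounded and conditionally independent. They are centered by Lemma 1.

**Step 3 (Variance).** Resample $(T_j,Y_j)$. The unit's own summand changes by $O(\varepsilon_j)$. In a group where $j$ is a helper, the sum of the served scores changes by at most a constant times
$$\Big|\lambda^{-1}\sum_ic_{ij}\nabla\Psi_{Z_i}(y(X_i))\Big|+\lambda^{-1}\sum_i\varepsilon_i.$$
The sums run over the $b$ served units of the group. The second moment of this bound is $O(\lambda^{-1}+\lambda^{-1}\sum_i\mathbb E\varepsilon_i^2)$.

There are at most $n/b$ groups with $b$ helpers each, and each unit helps in $O(\log n)$ groups. The Efron–Stein and Cauchy–Schwarz inequalities, together with (6), bound the expected conditional variance of $\Delta$ by $O(\log n/(n\lambda))=o(1/n)$.

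**Step 4 (Conclusion).** Discarded units contribute $O(\lambda\log n/n)$. The averages of $\psi_i^*$ over the evaluation sample and the whole sample differ by $O(\sqrt{n_1}/n)$ in $L^2$. This proves the expansion.

Since $\psi^*$ is uniformly bounded with mean $\mu$, the central limit theorem holds uniformly. By (6) and (7), the sample variances and covariances of the scores are consistent. This proves (a).

There are finitely many targets, so consistency gives $\mathbb P(\hat t=t^*)\to1$. Subtracting two expansions proves (b). ∎

### A.4. Proof of Theorem 2(a)

Theorem 1 covers $\gamma>1/2$. For $\gamma=1/2$, use Algorithm 1 with $\lambda=1$. The bound (5) has $L^2$ norm $O(n^{-1/2})$. Resampling unit $j$ changes $O(1+u_j)$ bounded scores, so the conditional variance is $O(1/n)$ by Lemma 3(i).

Now let $\gamma<1/2$. Besides the pilot, use $\lfloor n/4\rfloor$ observations for counting and $\lfloor n/4\rfloor$ for evaluation. Keep the rest in reserve. Compute the matching scores on the evaluation sample with $\lambda=1$. Attach an independent uniform variable $U$ to each observation.

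**Step 1 (A polynomial distribution function).** For each integer $L\ge1$, there is a polynomial $S_L(z)=\sum_{a=1}^{3L}c_{L,a}z^a$ that increases from 0 to 1 on $[0,1]$ and satisfies
$$\sum_a|c_{L,a}|\le C^L,\qquad\int_0^1S_L(z)\,\frac{dz}z\lesssim L^{-2}.\tag{8}$$
To construct it, let $Q_L(\cos^2v)=(\sin Lv/\sin v)^2$. This is a polynomial of degree $L-1$. Take $S_L'$ proportional to $Q_L^3$.

On $[0,1]$ we have $Q_L(z)\le\min\{L^2,(1-z)^{-1}\}$. We also have $Q_L(z)\ge4L^2/\pi^2$ when $1-z\le L^{-2}$. Hence
$$\int_0^1Q_L^3\,dz\gtrsim L^4,\qquad\int_0^1Q_L^3\log(1/z)\,dz\lesssim L^2.$$
Integration by parts gives the second bound in (8). The Chebyshev recurrence gives the first.

**Step 2 (Cells).** Let $L=\lceil c_0\log n\rceil$ and $N=nL$, with $c_0>0$ chosen in Step 6. Use nested dyadic partitions indexed by $j=0,\dots,j_0$. Level $j$ has $M_j\asymp N2^{-jd}$ cubes, and $2^{j_0d}\asymp\log^4n$. Write $M=M_{j_0}\asymp n/\log^3n$.

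For each coarsest cube $Q$, let $\hat P(Q)$ be its frequency in the counting sample. Split the range of $U$ into $1+\lfloor M\hat P(Q)\rfloor$ equal intervals. A *block* is $Q$ times one such interval. A *level-$j$ cell* is a level-$j$ subcube of $Q$ times one such interval. There are at most $2M_j$ cells at level $j$.

By Chernoff's bound, $P(Q)\le2\hat P(Q)+1/M$ for all $Q$, except with probability $O(e^{-c\log^3n})$. On this event, each block has mass at most $3/M$. We work on this event.

**Step 3 (Interpolation runs).** A *query* specifies a set of values of $(X,U)$ and a score function. It returns the observation in that set, from a fresh sample, with the largest score. Ties are broken by $U$.

A *run* in a cell $C_0$ makes $D$ queries, starting from the zero operator $I_0$. At step $v$, put $\rho_v=\phi_v-I_{v-1}\phi_v$ and query $C_{v-1}$ with score $|\rho_v|$. If nothing is returned, stop and set $C_v=\dots=C_D=\emptyset$. Otherwise, let $x_v$ be the winner's covariate and let $C_v$ be the part of $C_{v-1}$ ranked below the winner. On $C_v$, define
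$$I_vf(x)=I_{v-1}f(x)+\frac{\rho_v(x)}{\rho_v(x_v)}\{f(x_v)-I_{v-1}f(x_v)\},\qquad0/0:=0.$$
The ratio has modulus at most one, and the winner lies in $C_{v-1}$. By induction, on $C_v$ the operator $I_v$ reproduces $\phi_1,\dots,\phi_v$, and its absolute weights sum to at most $2^v-1$.

A unit *passes* the run if it lies in $C_D$. For such a unit, applying the weights of $I_D$ to the winners' vectors $V$ gives a bounded estimate. Given the winners' covariates, its mean is within $O(M_j^{-p/d})$ of $y(x)$.

Make $J$ runs in every cell. If an evaluation unit passes all $J$ runs at some level, take the finest such level and use its $J$ estimates in (4). Otherwise use the unit's matching score.

**Step 4 (Signed extrapolation).** Put
$$L_j=\lceil L/(j+1)^2\rceil,\qquad\omega_j=\frac{cn}{(j+1)^2L_j}.$$
Index the queries by level, run and step. Give each index at level $j$ its own $3L_j$ independent samples of size Poisson$(\omega_j)$, shared by all cells. For small $c$, the reserve suffices except with probability $e^{-c'n}$. If it does not, return zero. We analyze the version with an unlimited reserve.

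Let the vector $\mathbf a$ specify, for each query index, how many of its samples are pooled. Let $\hat\mu_{\mathbf a}$ be the resulting average score. Define
$$\hat\mu=\sum_{\mathbf a}c(\mathbf a)\hat\mu_{\mathbf a},$$
where $c(\mathbf a)$ is the product of the corresponding coefficients $c_{L_j,a}$. By (8),
$$W:=\sum_{\mathbf a}|c(\mathbf a)|\le e^{C(L+j_0)}.$$

Consider one query on a set $C$. Let $\tau$ denote the mass of the part of $C$ ranked above a given point. With $a$ pooled samples, the winner has density $a\omega_je^{-a\omega_j\tau}$ with respect to $P$ on $C$. There is no winner with probability $e^{-a\omega_jP(C)}$. Summing against $c_{L_j,a}$ turns these quantities into
$$\omega_je^{-\omega_j\tau}S_{L_j}'(e^{-\omega_j\tau})\quad\text{and}\quad S_{L_j}(e^{-\omega_jP(C)}).$$
Both are nonnegative, and the total mass is one. The signed mixture is therefore a probability kernel. It leaves the law of $(T,Y)$ given $(X,U)$ unchanged. Under this kernel, the expected mass removed by the query is
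$$\int_0^{P(C)}S_{L_j}(e^{-\omega_j\tau})\,d\tau\lesssim\frac1{\omega_jL_j^2}\lesssim\frac{(j+1)^4}N.\tag{9}$$

A given evaluation unit meets each query index in only one cell. Different indices use independent samples. Thus the signed expectation of that unit's score is an ordinary expectation under the composition $\mathbb P^\dagger$ of these kernels. Summing (9) over cells shows that a unit drawn from $P$ fails some run at level $j$ with $\mathbb P^\dagger$-probability
$$O\big((j+1)^42^{-jd}\big).\tag{10}$$

**Step 5 (Bias).** Condition on the pilot, the counts and all evaluation values $(X_i,U_i)$. Let $\pi_{ij}$ be the $\mathbb P^\dagger$-probability that unit $i$ uses level $j$. Let $f_i$ be the probability that it uses its matching score.

By Lemmas 1 and 3, the conditional mean of $\hat\mu$ differs from the average of $H(\theta^*(X_i))$ by at most a constant times
$$\Gamma+\frac{\log n}n+\frac1n\sum_i\sum_j\pi_{ij}M_j^{-\gamma}+\frac1n\sum_{i\text{ served}}f_ih_i^{kp}.$$
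Using level $j\ge1$ requires failure at level $j-1$. By Jensen's inequality and (10), the third term has second moment at most
$$CN^{-2\gamma}\sum_j(j+1)^42^{-jd(1-2\gamma)}\lesssim N^{-2\gamma}.$$
For the last term, use Cauchy–Schwarz, Lemma 3(ii) with $a=2kp<d$, and (10) at level $j_0$. Its second moment is at most
$$Cn^{-2\gamma}(j_0+1)^42^{-j_0d}\lesssim N^{-2\gamma}.$$
The average of $H(\theta^*(X_i))$ is within $O(n^{-1/2})$ of $\mu$ in $L^2$.

**Step 6 (Variance).** Keep the same conditioning and fix $\mathbf a$. The Poisson observations in different blocks are independent. Resampling one block changes only the bounded scores of the evaluation units in that block. Resampling one evaluation pair $(T_j,Y_j)$ changes $O(1+u_j)$ scores.

By Efron–Stein, the conditional variance of $\hat\mu_{\mathbf a}$ is at most a constant times $1/n$ plus the sum of the squared block frequencies in the evaluation sample. This bound does not depend on $\mathbf a$ and has expectation $O(1/M)$. By Minkowski's inequality, $\hat\mu$ has expected conditional variance $O(W^2/M)$.

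Choose $c_0$ so small that $W\le n^{(1/2-\gamma)/2}$. Then $W^2/M=o(N^{-2\gamma})$. Since $|\hat\mu|\lesssim W$, the two exceptional events are negligible. ∎

### A.5. Proof of Theorem 2(b)

Let $\mathcal L$ be the obstruction at $\theta^\circ$. We use outcomes $Y\in\{-B,B\}$. Their density relative to a fair coin is
$$f_\theta=1+YG(\theta,T)/B^2\in[1/2,3/2].$$
Since $\mathcal LH=1$, the gradient of $H$ is nonzero at some interior point. Take two constant parameter functions near that point, at distance $cn^{-1/2}$ along the gradient. Le Cam's two-point method gives $R_n\gtrsim n^{-1/2}$. From now on, assume $\gamma\le1/2$.

**Step 1 (Two mixing laws).** Fix $K\ge k$ with $(K+1)p\ge2d$. In the unit ball, take a product grid with $K+1$ points per coordinate. Scale it by $\delta\le1$ and translate it by $\theta^\circ$.

Applying $\mathcal L$ to the Lagrange interpolant on this grid defines a signed measure. It has total mass zero and weights $O(\delta^{-k})$, and it agrees with $\mathcal L$ on polynomials of degree at most $K$. Let $\pi^0$ be uniform on the grid, and obtain $\pi^1$ by adding $c\delta^k$ times this measure. For small fixed $c$, both are probability laws. Taylor's theorem gives
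$$(\pi^1-\pi^0)F=c\delta^k\mathcal LF+O(\delta^{K+1}\|F\|_{C^{K+1}}).\tag{11}$$

**Step 2 (Embedding in the model).** Divide $[0,1]^d$ into $M\ge n$ equal cubes with centers $x_j$. Let $\chi$ be a smooth function with values in $[0,1]$, supported inside $(-1/2,1/2)^d$ and equal to one near zero. For points $\theta_j$ within $\delta$ of $\theta^\circ$, put
$$\theta^*(x)=\theta^\circ+\sum_j(\theta_j-\theta^\circ)\chi\big(M^{1/d}(x-x_j)\big).$$
This satisfies Assumption 1 if $\delta\le c_1M^{-p/d}$ for a small constant $c_1$.

Give cube $j$ a probability proportional to $\xi_j\ge0$, spread uniformly on the set where its bump equals one. Draw independent Poisson$(\xi_j)$ numbers of observations from the cubes. Below, $\sum_j\xi_j\ge3n/2$ with probability tending to one. An i.i.d. sample of size $n$ can then be extracted with probability tending to one, so it suffices to work with the Poisson experiment.

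Let $P_i^h=\int f_\theta^{\otimes i}\,d\pi^h(\theta)$ be the mixture density of $i$ observations in one cube. The function $f_\theta$ is affine in $g(\theta)$, so $\mathcal Lf_\theta=0$. Hence (11) gives
$$|P_1^1-P_1^0|\lesssim n^{-2},\qquad|P_i^1-P_i^0|\le C^i\delta^k,\qquad P_i^0\ge2^{-i}.\tag{12}$$

**Step 3 (The rate for $\gamma<1/2$).** Set $L=\lceil2\log n\rceil$, $R=L/(2e^2)$ and $a=R/L^2$. By the extremal property of Chebyshev polynomials, every polynomial $F$ of degree at most $L$ satisfies
$$|F(0)|\le\Big(\frac{L+1}{L-1}\Big)^L\max_{[a,R]}|F|\le9\max_{[a,R]}|F|.$$
The Hahn–Banach theorem gives a signed measure $\rho$ on $[a,R]$ with $1\le\|\rho\|\le9$ and
$$\int\xi^j\,d\rho=\mathbf 1\{j=0\},\qquad0\le j\le L.$$

Take $M=\lceil(2n/a)^{1/d}\rceil^d\asymp n\log n$ and $\delta=c_1M^{-p/d}$. Under prior $h\in\{0,1\}$, draw the pairs $(\xi_j,\theta_j)$ independently as follows. The law of $\xi_j$ is $a|\rho|(d\xi)/(\xi\|\rho\|)$, with the remaining mass at zero. Draw $\theta_j$ from $\pi^h$ on the positive part of $\rho$ and from $\pi^{1-h}$ on its negative part. Set $\theta_j=\theta^\circ$ if $\xi_j=0$.

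We have $\mathbb E\xi_j=a$ and $\mathbb E\xi_j^2\le aR$. Thus $\sum_j\xi_j$ has mean at least $2n$ and variance $O(nR)$. Put $\mu_h=\mathbb E_h[\xi_jH(\theta_j)]/a$. Then
$$\mu_1-\mu_0=\frac{(\pi^1-\pi^0)H}{\|\rho\|}\asymp\delta^k.$$
Under prior $h$, Chebyshev's inequality gives
$$\mu-\mu_h=\frac{\sum_j\xi_j\{H(\theta_j)-\mu_h\}}{\sum_j\xi_j}=O_P\big(\sqrt{R/n}\big)=o_P(\delta^k).$$

In one cube, the two mixture laws differ by $\sum_{i\ge1}\alpha_i(P_i^1-P_i^0)$, where
$$\alpha_i=\frac a{\|\rho\|}\int\frac{e^{-\xi}\xi^{i-1}}{i!}\,d\rho.$$
Here $|\alpha_1|\le1$. Expanding the exponential and using the vanishing moments gives
$$\sum_{i\ge2}|\alpha_i|\le\frac aR\sum_{j>L}\frac{(2R)^j}{j!}\le e^{-L}.$$
By (12), the full mixtures are at total variation distance $O(Mn^{-2})=o(1)$. An estimator with error $o(\delta^k)$ would distinguish them. Therefore $R_n\gtrsim\delta^k\asymp(n\log n)^{-\gamma}$.

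**Step 4 (Failure of normality for $\gamma\le1/2$).** Fix $A\ge2$. Take
$$M=\lceil(An)^{1/d}\rceil^d,\qquad\delta=c_1M^{-1/(2k)},\qquad\xi_j=2n/M\le2/A.$$
Under prior $h$, draw the $\theta_j$ independently from $\pi^h$. By (12), the chi-square divergence in one cube is $O(n^{-4}+A^{-2}\delta^{2k})$. Since $M\delta^{2k}$ is constant, the full mixtures are at total variation distance at most $C/A+o(1)$.

Under prior $h$, we have $\mu=\pi^hH+o_P(n^{-1/2})$. Also $\sqrt n(\pi^1-\pi^0)H\to c_2/\sqrt A$. The positive constants $C$ and $c_2$ do not depend on $A$.

Suppose an estimator is root-$n$ normal with $\sigma_{n,P}\le\bar\sigma$. Consider the event that it exceeds the midpoint of $\pi^0H$ and $\pi^1H$. The probabilities of this event under the two mixtures differ by at least
$$2\Phi\Big(\frac{c_2}{2\bar\sigma\sqrt A}\Big)-1-o(1),$$
where $\Phi$ is the standard normal distribution function. For large $A$ this exceeds $C/A+o(1)$, a contradiction. ∎

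### A.6. Proof of Theorem 3

Write $u_t=\theta_0+\sum_i\theta_it_i$ and $t^A=\prod_{i\in A}t_i$. Let $\mathcal J(\theta)$ be the matrix with rows $t\in\{0,1\}^m$ and entries $\partial^\alpha G(\theta,t)$, $0\le|\alpha|\le r$. Its columns lie in the span of the $N_r(m)$ functions
$$t\mapsto\sigma^{(j)}(u_t)\,t^A,\qquad|A|\le j\le r.\tag{13}$$
They span all of these functions when $\theta_{m+1}\ne0$.

**Step 1 (Rank).** Let $I=\{1,\dots,r(r+2)\}$, and suppose that $\theta_i\ne0$ for $i\in I$. We show that the functions (13) are linearly independent on $\mathcal S_r$.

The derivative $\sigma^{(j)}$ is a polynomial in $\sigma$ of degree $j+1$ with no constant term. Thus $(1+e^u)^{r+1}\sigma^{(j)}(u)$, $0\le j\le r$, are independent combinations of $e^u,\dots,e^{(r+1)u}$. It suffices to rule out a nontrivial identity
$$\sum_{l=1}^{r+1}e^{lu_t}Q_l(t)=0\quad\text{on }\mathcal S_r,\tag{14}$$
where the $Q_l$ are multilinear polynomials of degree at most $r$.

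Define
$$\Delta_{i,l}f=e^{-l\theta_i}f|_{t_i=1}-f|_{t_i=0}.$$
Operators on distinct coordinates commute. On $e^{lu_t}Q(t)$, the operator $\Delta_{i,l}$ differentiates $Q$ in $t_i$ and sets $t_i=0$.

Choose $l$ with $Q_l\ne0$ and a monomial $t^A$ of highest degree in $Q_l$. Apply $\Delta_{i,l}$ to (14) for each $i\in A$. For each $l'\ne l$, apply $\Delta_{i,l'}$ on $r+1$ previously unused coordinates in $I\setminus A$. This is possible because $|I\setminus A|\ge r(r+1)$. Set all other coordinates to zero. Only values on $\mathcal S_r$ are involved.

Each term $l'\ne l$ vanishes after its $r+1$ differentiations. Term $l$ becomes the coefficient of $t^A$, multiplied by $e^{l\theta_0}$ and by factors $e^{(l-l')\theta_i}-1$. All are nonzero, which contradicts (14).

Consequently, when also $\theta_{m+1}\ne0$, both $\mathcal J(\theta)$ and its restriction to $\mathcal S_r$ have rank $N_r(m)$.

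**Step 2 (Identification).** Let $\mathcal S_0=\{0,e_1,\dots,e_m,e_1+e_2\}\subseteq\mathcal S_r$, the design of Ye et al. We follow their cross-ratio argument. Suppose that $\theta_1\theta_2\theta_{m+1}\ne0$, and put $v_s=1/G(\theta,s)$. Then
$$\frac1{\theta_{m+1}}=\frac{v_0v_{e_1+e_2}-v_{e_1}v_{e_2}}{v_0+v_{e_1+e_2}-v_{e_1}-v_{e_2}},\qquad u_s=-\log(\theta_{m+1}v_s-1).$$
The denominator equals $e^{-\theta_0}(1-e^{-\theta_1})(1-e^{-\theta_2})/\theta_{m+1}\ne0$. These formulas give a smooth left inverse of $g$. Hence every design containing $\mathcal S_0$ satisfies Assumption 2 in this region. The Jacobian for $\mathcal S_0$ is square and nonsingular, so the rows of $\mathcal J(\theta)$ indexed by $\mathcal S_0$ are independent.

**Step 3 (Sufficiency).** The tested rows have rank $N_r(m)$ on an open set, and there they span every row. The Moore–Penrose solution then gives smooth weights of order $r+1$ for every target. With Steps 1 and 2, this proves (a).

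For (b), fix a parameter with no zero coordinate. Extend $\mathcal S_0$ to $N_r(m)$ rows that are independent there, and choose a nonzero minor of that size. Let $E$ be the zero set of this minor times $\theta_1\theta_2\theta_{m+1}$. It is closed and has measure zero by analyticity. The preceding argument applies off $E$.

**Step 4 (Necessity).** Choose an interior point $\theta^\circ$ of $\Theta$ with no zero coordinate. If $|\mathcal S|<N_r(m)$, some row $t$ of $\mathcal J(\theta^\circ)$ lies outside the span of the tested rows. There is therefore a differential functional $\mathcal L$ at $\theta^\circ$, of order at most $r$, with $\mathcal Lg=0$ and $\mathcal LG(\cdot,t)=1$. Since the control is tested, $\mathcal LH=1$.

The functional
$$f\mapsto f(\theta^\circ)-\theta^\circ_{m+1}\partial_{m+1}f(\theta^\circ)$$
annihilates every $G(\cdot,s)$. Subtracting a multiple of it removes the zero-order term of $\mathcal L$. We obtain an obstruction of order $r$, and Theorem 2(b) proves (c). ∎
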